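# Dimension-Free Quasi-Monte Carlo Feature Maps for the Gaussian Kernel

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how many equal-weight Fourier features are needed to approximate the Gaussian kernel in arbitrarily high dimension. Existing bounds for Quasi-Monte Carlo (QMC) feature maps improve on Monte Carlo only when the number $s$ of features is exponential in the dimension. We assume that the data lie within distance $O(r^{-a})$ of the span of their first $r$ principal directions. We construct a single sequence of frequencies whose uniform error is $s^{-\min(2a,1)+o(1)}$, simultaneously for every $a>0$, every bandwidth and every dimension. This exponent is optimal among sequences for all $a$. For $a\le 1/2$ it is optimal among feature maps of any kind, including data-dependent ones. To reach error $\eta$, Monte Carlo needs about $1/\eta$ times as many features. For $a>1/2$ we also construct equal-weight sets of fixed size with exponent arbitrarily close to $a+1/2$. The frequencies are endpoints of Brownian motions whose correlations adapt to their current positions.

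## 1 Introduction

Kernel methods turn linear learning algorithms into nonlinear ones, at the price of a Gram matrix that grows quadratically with the dataset. Rahimi and Recht (2007) avoid this matrix by using explicit features. For the Gaussian kernel, scaled to unit bandwidth, they start from
$$k(u)=e^{-|u|^2/2}=\mathbb E\,e^{-iu\cdot w},\qquad w\sim\mathcal N(0,I_d).$$
Frequencies $S=(w_1,\dots,w_s)$ define the feature map $\Psi_S(x)=s^{-1/2}(e^{-ix\cdot w_l})_{l\le s}$. Its error on a pair $x,z$ is $f_S(x-z)$, where
$$f_S(u)=\frac1s\sum_{l=1}^s e^{-iu\cdot w_l}-k(u).$$

Independent frequencies give the Monte Carlo (MC) method. Avron, Sindhwani, Yang and Mahoney (2016) proposed low-discrepancy sequences instead. They observed gains in up to 250 dimensions, in some cases after principal component analysis. They also introduced the box discrepancy, an average of $|f_S|^2$ over a box, and left open the design of sequences suited to it.

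The error bounds proved since have the form $(\log s)^{O(d)}/s$, which says nothing in such dimensions. We ask how much QMC can gain when the bound may not depend on $d$ at all. The answer depends on how quickly the data concentrate along their leading directions.

**Definition 1 (Decay Classes).** For $a,R>0$, let
$$U(a,R)=\Big\{u\in\ell^2:\ \sum_{j\ge r}u_j^2\le R^2r^{-2a}\ \text{ for all } r\ge1\Big\}.$$
The box $\Box_a=\{u:|u_j|\le j^{-a-1/2}\text{ for all }j\}$ lies in $U(a,R)$ when $R^2\ge1+1/(2a)$.

We assume that differences of data points lie in $U(a,R)$, in some orthonormal basis. Changing the bandwidth changes only $R$. Our upper bounds hold on all of $U(a,R)$, and our lower bounds hold already on $\Box_a$.

The table gives the exponent of $1/s$ in the uniform error, for bounds that hold in every dimension. Our constructions attain their exponents up to an arbitrarily small loss.

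| | $0<a\le 1/2$ | $a>1/2$ |
|---|---|---|
| MC, with the best truncation of coordinates | at most $2a/(1+2a)$ | at most $1/2$ |
| **Our sequence** | $2a$ | $1$ |
| Any equal-weight sequence | at most $2a$ | at most $1$ |
| **Our sets of fixed size** | $2a$ | $a+1/2$ |
| Any feature map | at most $2a$ | at most $2a$ |

Section 3 describes the algorithm, and Section 4 gives its error bounds and the lower bounds. Section 5 treats sets of fixed size.

## 2 Preliminaries

### 2.1 Notation

We regard $\mathbb R^d$ as a subspace of $\ell^2$. Frequencies are indexed by $l$ and coordinates by $j$. For $p\ge0$, the $p$-th *block* of coordinates is $B_p=\{j:2^p\le j<2^{p+1}\}$, and $u_{[p]}$ is the restriction of $u$ to it. Thus $|u_{[p]}|\le R2^{-pa}$ on $U(a,R)$.

For a group of $n\ge4$ frequencies, put
$$m=\lfloor\log_2n\rfloor,\qquad L=m\ln m,\qquad T=\lceil m/\sqrt{\ln m}\,\rceil .$$
Then $e^{-L}$ decays faster than every power of $n$, while $e^{O(\sqrt L)}$ and $e^{O(T)}$ are $n^{o(1)}$. A *correlation matrix* is a real positive semidefinite matrix with unit diagonal.

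For a box in $\mathbb R^d$, let $D(S)^2$ be the average of $|f_S|^2$ over the box. This is the normalized squared box discrepancy of Avron et al.

### 2.2 Related Work

Sriperumbudur and Szabó (2015) gave uniform bounds for MC features. For QMC features, Huang, Sun and Huang (2024) proved the uniform bound $O((\log s)^{2d+1}/s)$. Huang and Huang (2025) obtained $O((\log s)^{2d}/s)$ for scrambled nets. Quadrature features (Dao et al., 2017; Belhadji et al., 2024) use unequal weights. Orthogonal features and other couplings (Yu et al., 2016; Reid et al., 2024) reduce the constant in the MC variance. We know of no earlier uniform guarantee for equal-weight Fourier features with an optimal dimension-free exponent.

Decaying coordinate importance is the classical explanation for the success of QMC in high dimension (Sloan and Woźniakowski, 1998). For integrands whose $j$-th variable has influence $j^{-a-1/2}$, with $a>1/2$, the known exponents are as follows.

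- Lattice rules for Gaussian integrals give $\min(a,1)$ (Graham et al., 2015).
- Higher-order digital nets give $a+1/2$, for the uniform measure on a cube (Dick et al., 2014).
- Sparse grids give $2a$ (Zech and Schwab, 2020), but their negative weights do not define feature maps.

So the exponent $2a$ is familiar for signed rules. Our contribution is to reach it with equal weights, for the Gaussian measure, in the range $a\le1/2$ where the influences are not even summable.

The construction borrows from discrepancy theory. Steering Brownian motion by correlation matrices goes back to Bansal (2010). Proposition 2 adapts the self-balancing walk of Alweiss, Liu and Sawhney (2021), with Gaussian variables in place of signs, a relaxation studied by Chewi et al. (2022). Dwivedi and Mackey (2024) and Bansal and Jiang (2025) use balancing to select quadrature points from a larger sample, and our mean-square bound is of the type their methods provide. For the uniform bound we move the points themselves, one block at a time, in the spirit of component-by-component lattice constructions. Section 5 uses the small-ball method of Mendelson (2015).

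### 2.3 Probabilistic Tools: an Overview

We use Itô calculus and three standard facts (Revuz and Yor, 1999; Janson, 1997).

**(F1)** A real continuous martingale $X$ with $X_0=0$ satisfies
$$\mathbb P\big(\sup_t|X_t|\ge\lambda,\ \langle X\rangle_\infty\le v\big)\le2e^{-\lambda^2/(2v)}.$$

**(F2)** In a normed space of real dimension $N$, an $\eta$-separated subset of a ball of radius $R$ has at most $(1+2R/\eta)^N$ points. Hence every subset of the ball contains an $\eta$-net of at most this size.

**(F3)** The orthonormal Hermite polynomials satisfy Mehler's formula: for $0\le\tau_j<1$,
$$\sum_\kappa\tau^\kappa h_\kappa(x)^2=\prod_j(1-\tau_j^2)^{-1/2}e^{\tau_jx_j^2/(1+\tau_j)}.$$
Also, a real polynomial $v$ of degree at most $T$ in Gaussian variables satisfies $\mathbb Ev^4\le9^T(\mathbb Ev^2)^2$.

## 3 Coupled Gaussian Feature Maps: Our Algorithm

We store $n$ frequencies as the rows of a matrix $W$. A *rule* assigns to each $W$ an $n\times n$ correlation matrix $\Sigma(W)\preceq4I$.

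> **Algorithm 1 (Coupled Gaussian Frequencies).**
>
> **Input:** size $n$, number of steps $M$, and a rule.
>
> 1. Set $W=0\in\mathbb R^{n\times(2^m-1)}$.
> 2. For $p=0,\dots,m-1$, repeat the following step $M$ times. Compute $\Sigma=\Sigma(W)$, and add an independent $\mathcal N(0,\Sigma/M)$ vector to each column in $B_p$.
> 3. Fill the coordinates $j\ge2^m$ with zeros (*zero padding*) or with independent standard Gaussians (*Gaussian padding*).
>
> **Output:** the rows $w_1,\dots,w_n$. In dimension $d$, keep their first $d$ coordinates.

Since $\Sigma$ has unit diagonal, each row on its own performs an ordinary Gaussian random walk. The rule controls only the dependence between rows. We choose it so that a step barely changes $\sum_le^{-iu\cdot w_l}$.

**Proposition 2 (Causal Correlations).** *Let $\phi_1,\dots,\phi_n$ be vectors of norm at most $1/2$ in a real Hilbert space, and let $g_1,\dots,g_n$ be independent standard Gaussians. There are $\delta_l\in[0,1]$ such that the variables*
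$$x_l=\sqrt{\delta_l}\,g_l-\sum_{l'<l}\langle\phi_l,\phi_{l'}\rangle x_{l'}$$
*have variance one. For every $r\le n$, every vector $h$ and every $\theta\in\mathbb R^r$,*
$$\operatorname{Var}\sum_{l\le r}\big(\langle h,\phi_l\rangle+\theta_l\big)x_l\le4\big(\|h\|^2+|\theta|^2\big).\tag{1}$$

**Rule I.** Define
$$K(w,w')=\exp\Big(\sum_{p<m}\gamma_p\,w_{[p]}\cdot w'_{[p]}\Big),\qquad\gamma_p=\frac{1}{2^p(p+1)^2\sqrt L}.$$
Let $\Lambda=\max_lK(w_l,w_l)$. Apply Proposition 2 with $\langle\phi_l,\phi_{l'}\rangle=K(w_l,w_{l'})/(4\Lambda)$, and take $\Sigma=\operatorname{Cov}(x)$. Setting $h=0$ in (1) shows that $\Sigma\preceq4I$.

**The sequence.** Run Algorithm 1 independently for $n=4,8,16,\dots$, with Rule I and $M=n^2$. Concatenate the outputs, and let $S_s$ be the first $s$ frequencies. The construction does not use $a$ or $R$. Apart from padding, computing $S_s$ takes $O(s^5\log s)$ operations in real arithmetic.

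## 4 Theoretical Analysis and Worst Case Error Bounds

All proofs are in the Appendix. Our main result is the following.

**Theorem 3 (Dimension-Free Rate).** *Use zero padding. With probability one, for all $a,R,\varepsilon>0$ there is a constant $C$ such that*
$$\sup_{u\in U(a,R)}|f_{S_s}(u)|\le C\,s^{-\min(2a,1)+\varepsilon}\qquad\text{for all }s\ge1 .$$

The supremum is over a subset of $\ell^2$, so one constant serves every dimension. Fixing a realization gives a deterministic sequence.

The exponent comes from two gains that multiply. For $a\le1/2$, the vector $(e^{-iu\cdot w_l})_l$ lies within relative distance about $n^{-a}$ of the directions that $\Sigma$ suppresses. In addition, the error created while block $p$ moves is proportional to $|u_{[p]}|\le R2^{-pa}$. That error depends on fewer than $2^{p+1}$ coordinates of $u$, so its supremum is about $n^{-a}2^{-pa}\sqrt{2^p/n}$. This is largest at $2^p\approx n$, where it equals $n^{-2a}$.

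The same construction has small box discrepancy. It also stays within a constant factor of MC when the data have no decay.

**Theorem 4 (Average Case Error).** *Use Gaussian padding in any finite dimension $d$. For every $u$,*
$$\mathbb Ef_{S_s}(u)=0,\qquad\mathbb E|f_{S_s}(u)|^2\le4\,(1-k(u)^2)/s,$$
*which is four times the MC variance. For $u\in U(a,R)$,*
$$\mathbb E|f_{S_s}(u)|^2\le C(a,R,\varepsilon)\,s^{-\min(1+2a,\,2)+\varepsilon}.$$
*The last bound also holds for $\mathbb E\,D(S_s)^2$ on every box contained in $U(a,R)$.*

**Theorem 5 (Lower Bounds).** *Let $a>0$. In (i), (iii) and (iv), let $d\ge50s$ and regard $\Box_a$ as a box in $\mathbb R^d$. The constant $c>0$ depends only on $a$.*

*(i) For arbitrary complex functions $\varphi_l,\psi_l$,*
$$\sup_{x,z\in\frac12\Box_a}\Big|k(x-z)-\sum_{l\le s}\varphi_l(x)\psi_l(z)\Big|\ge\frac{(50s)^{-2a}}{50}.$$

*(ii) The prefixes $S_s$ of any infinite sequence satisfy $\limsup_s s|f_{S_s}(u)|\ge(1-k(u))/2$ for every $u$.*

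*(iii) Let the frequencies be independent, standard Gaussian in the first $J$ coordinates and zero in the others. For every $0\le J\le d$,*
$$\mathbb E\sup_{u\in\Box_a}|f_S(u)|\ge c\,s^{-\min(2a/(1+2a),\,1/2)}.$$

*(iv) On $\Box_a$, every $S$ satisfies $D(S)\ge c\,s^{-1/2-2a}$.*

Parts (i) and (ii) show that the exponent in Theorem 3 is optimal for every $a$. Part (i) covers Nyström and Taylor features as well.

Put $q=\max(1/(2a),1)$. Our sequence reaches uniform error $\eta$ with $\eta^{-q-o(1)}$ features. By part (iii), MC needs at least a constant times $\eta^{-q-1}$.

An exponent above $1/2$ is impossible for Matérn kernels. With smoothness $\nu$, their eigenvalues on a $d$-dimensional box have order $r^{-1-2\nu/d}$ (Widom, 1963). The Eckart–Young theorem then limits the exponent to $1/2+2\nu/d$, and $d$ is arbitrary.

## 5 Higher-Order QMC Point Sets

The barrier $1/s$ in Theorem 5(ii) applies only when every prefix must be accurate. For a set of fixed size, we can suppress a space of polynomials exactly.

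Fix $\varepsilon>0$. Let $V$ be the real span of the monomials $w^\kappa$, in the first $2^m-1$ coordinates, that satisfy
$$|\kappa|\le T,\qquad\sum_pp\sum_{j\in B_p}\kappa_j\le(1-\varepsilon)m .$$
Let $P$ be the orthogonal projection of $\mathbb R^n$ onto $\{(v(w_l))_l:v\in V\}$.

**Proposition 6 (Exact Correlations).** *If $\max_lP_{ll}\le1/10$, there is a diagonal matrix $0\preceq\Delta\preceq2I$ such that $(I-P)\Delta(I-P)$ is a correlation matrix.*

**Rule II.** Use this correlation matrix when $\max_lP_{ll}\le1/10$. Otherwise use $\Sigma=I$.

**Theorem 7 (Higher-Order Rate).** *Let $a>1/2$, $R>0$ and $0<\varepsilon<\min(1/4,\,a-1/2)$. Run Algorithm 1 with $n=s$, $M=\lceil s^{1+2a}\rceil$ and Rule II. There is $c=c(a)$ such that the following hold for all $s\ge s_0(a,R,\varepsilon)$. With zero padding, with probability $1-O(e^{-L})$,*
$$\sup_{u\in U(a,R)}|f_S(u)|\le s^{-a-1/2+c\varepsilon}.$$
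*With Gaussian padding, $\mathbb Ef_S(u)=0$ and $\mathbb E|f_S(u)|^2\le s^{-1-2a+c\varepsilon}$ for all $u\in U(a,R)$.*

Thus equal weights permit arbitrarily high dimension-free order, even when each frequency is exactly standard Gaussian.

## 6 Conclusion and Future Work

We have determined the optimal dimension-free exponent of QMC feature sequences for the Gaussian kernel. For $a\le1/2$, equal-weight Fourier features match every other feature map in exponent.

Two exponents remain undetermined for sets of fixed size. When $a>1/2$, the uniform exponent lies between $a+1/2$ and $2a$. The exponent of the box discrepancy lies between $1/2+a$ and $1/2+2a$. Both gaps resemble the gap between about $d^{t/2}$ and $d^t$ points for positive Gaussian designs of strength $t$ (see Dillon, 2025).

Our results are asymptotic, and we report no experiments. The constants grow quickly with $R$, and the construction is slow, although it needs to be run only once. A faster implementation is the main practical question.

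## Appendix A. Technical Details

Fix $a$, $R$ and $0<\varepsilon<1/4$, and write $U=U(a,R)$. Constants $C$ may depend on $a,R,\varepsilon$. We write $A\lesssim B$ if $A\le n^{c\varepsilon}B$ for all $n\ge n_0(a,R,\varepsilon)$, where $c$ depends only on $a$. This absorbs factors $n^{o(1)}$. We assume $n$ is large.

### A.1 Proof of Proposition 2

Suppose $\delta_1,\dots,\delta_r\in[0,1]$ have been chosen. Let $A$ be the $r\times r$ lower triangular matrix with unit diagonal and $A_{ll'}=\langle\phi_l,\phi_{l'}\rangle$ for $l'<l$. Then $Ax=(\sqrt{\delta_l}g_l)_l$.

Put $b_l=\langle h,\phi_l\rangle+\theta_l$ and $y=A^{-\top}b$, so that $\operatorname{Var}(b\cdot x)\le|y|^2$. With $z=\sum_ly_l\phi_l$,
$$y\cdot b=y^\top Ay=|y|^2+\tfrac12\Big(\|z\|^2-\sum_ly_l^2\|\phi_l\|^2\Big)\ge\tfrac12\big(|y|^2+\|z\|^2\big).$$
On the other hand,
$$y\cdot b=\langle h,z\rangle+\theta\cdot y\le(\|h\|^2+|\theta|^2)^{1/2}(|y|^2+\|z\|^2)^{1/2}.$$
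Together these give (1).

Taking $h=\phi_{r+1}$ and $\theta=0$ shows that the sum subtracted in the definition of $x_{r+1}$ has variance at most one. Define $\delta_{r+1}$ as one minus that variance. The induction starts with $\delta_1=1$. ∎

### A.2 Three Lemmas

This subsection applies to any rule, with $M$ polynomial in $n$ and $M\ge n^{1+2a}$.

We embed Algorithm 1 in continuous time. Phase $p$ lasts one time unit and consists of $M$ steps. During a step, the columns in $B_p$ move as independent Brownian motions with covariance $\Sigma$, computed at the start of that step. By Lévy's characterization, the moving block of each row is a standard Brownian motion for the filtration of the whole process.

**Lemma 8 (Submatrix Bounds).** *With probability $1-O(e^{-L})$, the following hold. At all times, for all $p<m$ and all nonempty sets $I$ of rows,*
$$\|W_{I,B_p}\|_{\rm op}^2\le C(|I|L+2^p).\tag{2}$$
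*Within each step, every row stays within distance $\sqrt{Cn/M}$ of its starting point.*

*Proof.* For unit vectors $x\in\mathbb R^I$ and $y\in\mathbb R^{B_p}$, the martingale $x^\top W_{I,B_p}y$ has total quadratic variation at most $4$. The operator norm is at most twice the maximum of this form over two $1/4$-nets, which give at most $9^{|I|+2^p}$ pairs. There are at most $n^r\le e^{rL}$ sets $I$ of size $r$. Now (F1), with $\lambda^2=C(|I|L+2^p)$, and a union bound give (2).

The same net argument bounds the probability of a larger displacement by $e^{-n}$ for each row and step. There are only $nmM$ such pairs. ∎

We call this the *good event*. On it, for $u\in U$, the vector $(e^{-iu\cdot w_l})_l$ changes within a step by squared Euclidean norm at most
$$Cn^2/M\le Cn^{1-2a}.\tag{3}$$

The next lemma must hold for every $u$, including those aligned with some of the rows. A Taylor expansion is poor on those rows, so we use a different remainder estimate for each row.

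**Lemma 9 (Polynomial Approximation on the Rows).** *Let $W$ satisfy (2), let $u\in U$, and let $(1-\varepsilon)m\le\mu\le m$. Define*
$$g_u(w)=\sum_{\nu\in\mathbb N_0^m:\ \sum_pp\nu_p\le\mu}\ \prod_{p<m}\frac{(-i\,u_{[p]}\cdot w_{[p]})^{\nu_p}}{\nu_p!}.$$
*Then*
$$\sum_{l\le n}|e^{-iu\cdot w_l}-g_u(w_l)|^2\lesssim n^{1-2a}.$$
*If $\varepsilon<a-1/2$, this remains true after deleting the terms with $\sum_p\nu_p>T$.*

*Proof.* Put $y_{lp}=u_{[p]}\cdot w_{l[p]}$. For each $p$, rank the rows by decreasing $|y_{lp}|$, breaking ties arbitrarily. Let $r_l$ be the smallest rank that row $l$ receives. At most $m$ rows share a value of $r_l$, so $\sum_l1/r_l\le m(1+\ln n)$. Applying (2) to the rows of highest rank gives
$$|y_{lp}|\le C2^{-pa}\big(\sqrt L+\sqrt{2^p/r_l}\big).$$

Write $r_l=n^{x_l}$ with $x_l\in[0,1]$, and set
$$\xi_l=a-\varepsilon-\tfrac12(1-x_l),\qquad\rho_l=2^{\xi_l}.$$
Since $2^p\le n$,
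$$Y_l:=\sum_p\rho_l^{\,p}|y_{lp}|\le C\sum_p2^{-p\varepsilon}\Big(\sqrt L+(2^p/n)^{x_l/2}\Big)\le C\sqrt L .$$

Consider the full series for $e^{-iu\cdot w_l}$, over all $\nu$. If we multiply the absolute value of each term by $\rho_l^{\sum p\nu_p}$ and sum, we get $e^{Y_l}$. There are two cases.

- If $\rho_l\ge1$, the terms omitted from $g_u$ total at most $\rho_l^{-\mu}e^{Y_l}$.
- If $\rho_l<1$, the terms retained in $g_u$ total at most $\rho_l^{-\mu}e^{Y_l}$. Also $|e^{-iu\cdot w_l}|=1\le\rho_l^{-\mu}$.

In both cases
$$|e^{-iu\cdot w_l}-g_u(w_l)|^2\le4\rho_l^{-2\mu}e^{2Y_l}\lesssim n^{-2\xi_l}=n^{1-2a+2\varepsilon}/r_l .$$
Summing over $l$ proves the first claim.

If $\varepsilon<a-1/2$, every $\rho_l$ is at least one, so $\sum_p|y_{lp}|\le Y_l$. The deleted terms then total at most
$$\sum_{r>T}Y_l^r/r!\le(eY_l/T)^T\le e^{-m\sqrt{\ln m}/3},$$
which is smaller than every power of $n$. ∎

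For $r\le n$, let $F_{u,r}\in\mathbb C^n$ have entries $e^{-iu\cdot w_l}$ for $l\le r$ and zero otherwise. It is evaluated at the current $W$. For the final padded frequencies, put
$$E_r(u)=\sum_{l\le r}e^{-iu\cdot w_l}-r\,k(u).$$

**Lemma 10 (From Variance to Error).** *Let $\mathcal R\subseteq\{1,\dots,n\}$. Suppose that, with probability $1-O(e^{-L})$,*
$$F_{u,r}^*\,\Sigma\,F_{u,r}\lesssim n^{1-2a}\quad\text{at all times, for all }u\in U,\ r\in\mathcal R.\tag{4}$$
*With zero padding, with probability $1-O(e^{-L})$,*
$$\sup_{u\in U,\ r\in\mathcal R}|E_r(u)|\lesssim n^{1-\min(2a,\,a+1/2)}.$$
*With Gaussian padding, $\mathbb E|E_r(u)|^2\lesssim n^{1-2a}$ for these $u$ and $r$.*

*Even without (4), Gaussian padding gives $\mathbb EE_r(u)=0$ and $\mathbb E|E_r(u)|^2\le4r(1-k(u)^2)$ for all $u$ and $r$.*

*Proof.* **Decomposition.** During phase $p$, Itô's formula shows that
$$N_l(t)=e^{-iu\cdot w_l(t)-(1-t)|u_{[p]}|^2/2}$$
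satisfies $dN_l=-iN_l\,u_{[p]}\cdot dw_{l[p]}$. Put
$$Z_p(u)=\sum_{l\le r}\big(N_l(1)-N_l(0)\big).$$
This is the endpoint of a martingale. The quadratic variations of its real and imaginary parts grow at total rate
$$|u_{[p]}|^2e^{-(1-t)|u_{[p]}|^2}\,F_{u,r}^*\Sigma F_{u,r}.\tag{5}$$
Later blocks of $W$ are still zero, so $Z_p(u)$ depends only on $u_{[0]},\dots,u_{[p]}$.

Write $u=u'+u''$, where $u'$ contains the coordinates below $2^m$. Telescoping over the phases gives
$$\sum_{l\le r}e^{-iu'\cdot w_l}-r\,k(u')=\sum_{p<m}Z_p(u)\prod_{p<q<m}k(u_{[q]}).\tag{6}$$

**Zero padding.** Let $Q\lesssim n^{1-2a}$ be the bound in (4). Choose an $n^{-a-3}$-net of the projection of $U$ onto blocks $0,\dots,p$. This projection is a subset of $U$, and by (F2) the net has at most $e^{C2^pL}$ points.

Apply (F1) and (5), with a union bound over the net, $p$ and $r$. With probability $1-O(e^{-L})$, all net points satisfy
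$$|Z_p(u)|\le C2^{-pa}\sqrt{Q\,2^pL}.$$
On the good event $Z_p$ is $Cn^2$-Lipschitz in $u$, so passing to all of $U$ costs only $Cn^{-a-1}$.

Summing over $p$ bounds (6) by $\lesssim n^{1/2-a}\max(1,n^{1/2-a})$. Finally,
$$r|k(u')-k(u)|\le n|u''|^2/2\le Cn^{1-2a}.$$

**Gaussian padding.** Now $E_r(u)$ equals $k(u'')$ times (6), plus
$$\sum_{l\le r}e^{-iu'\cdot w_l}\big(e^{-iu''\cdot w_l}-k(u'')\big).$$
This sum and the $Z_p$ are centered and mutually orthogonal. The sum has variance $r(1-k(u'')^2)$, which is at most $Cn^{1-2a}$ on $U$.

We always have $F_{u,r}^*\Sigma F_{u,r}\le4r$. Hence (4) and (5) give
$$\mathbb E|Z_p|^2\le|u_{[p]}|^2\big(Q+Cne^{-L}\big),$$
which proves the bound on $U$. Without (4), integrating (5) gives $\mathbb E|Z_p|^2\le4r(1-k(u_{[p]})^2)$. The resulting sum telescopes to at most $4r(1-k(u)^2)$. ∎

### A.3 Proof of Theorems 3 and 4

Since $U(a,R)\subseteq U(1/2,R)$ for $a>1/2$, we may assume $a\le1/2$. Then $M=n^2\ge n^{1+2a}$. We verify (4) for Rule I and all $r\le n$, on the good event.

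Let $W$ be the state at the start of a step. Taking $|I|=1$ in (2) gives
$$\ln\Lambda\le C\sum_p\gamma_p(L+2^p)\le C\sqrt L .$$
Give each coordinate in $B_p$ the weight $\gamma_p$. The vectors in Rule I can then be realized as
$$\phi_l=(4\Lambda)^{-1/2}\Big(\sqrt{\gamma^\kappa/\kappa!}\;w_l^\kappa\Big)_\kappa .$$

Take $g_u$ from Lemma 9 with $\mu=m$. Its coefficient of $w^\kappa$ is $(-iu)^\kappa/\kappa!$ for each retained $\kappa$. Therefore $g_u(w_l)=\sum_\kappa h_\kappa\phi_{l,\kappa}$ for a complex vector $h$. By the multinomial theorem, for any $0<\sigma\le1$,
$$\|h\|^2=4\Lambda\sum_{\nu:\ \sum p\nu_p\le m}\ \prod_p\frac{(|u_{[p]}|^2/\gamma_p)^{\nu_p}}{\nu_p!}\le4\Lambda\,\sigma^{-m}\exp\Big(\sum_p\frac{\sigma^p|u_{[p]}|^2}{\gamma_p}\Big).$$
Choose $\sigma=2^{-(1-2a+\varepsilon)}$. The last sum is at most $R^2\sqrt L\sum_p(p+1)^22^{-p\varepsilon}\le C\sqrt L$. Hence $\|h\|^2\lesssim n^{1-2a}$.

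At any time in the step, the first $r$ entries of $F_{u,r}$ equal $g_u(w_l)+\theta_l$, where $|\theta|^2\lesssim n^{1-2a}$ by Lemma 9 and (3). Applying (1) to real and imaginary parts proves (4).

By Lemma 10, every prefix of the group of size $n=2^m$ has $\sup_U|E_r|\lesssim n^{1-2a}$, except with probability $O(e^{-L})$. These probabilities are summable in $m$. So almost surely only finitely many groups fail, and each contributes at most twice its size.

The list $S_s$ consists of complete groups and one prefix, from groups of size at most $s+3$. Summing a geometric series gives
$$s\sup_U|f_{S_s}|\le Cs^{1-2a+c\varepsilon}.$$
This holds simultaneously for all rational $a,R,\varepsilon$. The classes are nested and $\varepsilon$ is arbitrary, so Theorem 3 follows.

For Theorem 4, the group errors are independent and centered. Add the variances from Lemma 10 and divide by $s^2$. Averaging over $u$ gives the bound on the box discrepancy. ∎

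### A.4 Proof of Theorem 5

**(i)** Let $N=50s$, and consider the points $\{\pm\frac12N^{-a-1/2}\}^N\subset\frac12\Box_a$. Each has squared norm $\varrho=N^{-2a}/4$. By Hoeffding's inequality, a maximal subset $\mathcal C$ with pairwise inner products at most $\varrho/2$ has at least $e^{N/8}$ points.

For $x\in\mathcal C$, define a function of the cube vertex $z$ by
$$G_x(z)=\tfrac12e^{\varrho}\big(k(x-z)-k(x+z)\big)=\sinh(x\cdot z).$$
These functions have supremum norm at most $1.2\varrho$. Evaluating at $z=x$ shows that they are $\varrho/2$-separated.

Suppose the approximation error were at most $e^{-\varrho}\varrho/8$. Replace $k$ by its approximation in the definition of $G_x$. This gives $\varrho/4$-separated functions of norm at most $2\varrho$, in a space of real dimension at most $2s$. By (F2), $e^{50s/8}\le17^{2s}$, which is false. Finally, $e^{-\varrho}\varrho/8\ge N^{-2a}/50$.

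**(ii)** We have $sf_{S_s}(u)-(s-1)f_{S_{s-1}}(u)=e^{-iu\cdot w_s}-k(u)$, whose modulus is at least $1-k(u)$.

**(iii)** At $u=e_1$, the error is a nonzero constant if $J=0$. Otherwise it is an average of independent bounded variables with positive variance. This gives the bound $cs^{-1/2}$. It remains to treat $a<1/2$ and large $s$.

Put $N=\lceil s^{1/(1+2a)}\rceil$ and $\beta=(2N)^{-a-1/2}$. If $J<2N$, take $u_j=j^{-a-1/2}$ for $2N<j\le4N$ and zero elsewhere. Then $f_S(u)=1-k(u)\ge cN^{-2a}$, as required.

If $J\ge2N$, put $\theta_l=\sin w_{l1}$. Let $g\in\mathbb R^N$ be the restriction of $\sum_l\theta_lw_l/|\theta|$ to coordinates $N<j\le2N$. It is standard Gaussian and independent of $\theta$. Put $v=\beta\operatorname{sign}(g)$ on those coordinates. Then $e_1\pm v\in\Box_a$, and
$$\tfrac12\operatorname{Re}\big(f_S(e_1-v)-f_S(e_1+v)\big)=\frac1s\sum_l\theta_l\sin(v\cdot w_l).$$

Given $\theta$ and $g$, the variable $v\cdot w_l$ is Gaussian with variance at most one and mean $\lambda\theta_l$, where $\lambda=\beta\|g\|_1/|\theta|$. With probability tending to one, $|\theta|^2\ge s/4$ and $N/2\le\|g\|_1\le N$. On this event $\beta N/(2\sqrt s)\le\lambda\le1$. The conditional expectation of the last display is then at least
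$$\frac{e^{-1/2}}s\sum_l\theta_l\sin(\lambda\theta_l)\ge c\,\frac{N^{1/2-a}}{\sqrt s}\ge c\,s^{-2a/(1+2a)}.$$

**(iv)** Put $b_j=j^{-a-1/2}$. Independently, let $x_j=\pm b_j/2$ with equal probabilities, and let $z_j$ be uniform on $[-b_j/2,b_j/2]$. Then $x-z$ is uniform on $\Box_a$.

The functions $(2x_j/b_j)(\sqrt{12}\,z_{j'}/b_{j'})$, for $j,j'\le2s$, are orthonormal. By symmetry, the matrix of their inner products with $k(x-z)$ is diagonal. Its $j$-th entry is at least $cb_j^2$, because $t\sinh t\ge t^2$ and $\sum_jb_j^2<\infty$.

The corresponding matrix for the Fourier approximation has rank at most $s$. Bessel's inequality and the Eckart–Young theorem give $D(S)^2\ge c\,s\,b_{2s}^4\ge c\,s^{-1-4a}$. ∎

### A.5 Proof of Proposition 6

Let $A_{ll'}=(I-P)_{ll'}^2$. We need a vector $\delta\in[0,2]^n$ with $A\delta=\mathbf 1$.

Since $P^2=P$, the off-diagonal entries in row $l$ of $A$ sum to $P_{ll}-P_{ll}^2\le0.09$. Also $0.81\le A_{ll}\le1$. Hence $\|A-I\|_{\infty\to\infty}\le0.28$. The Neumann series gives a solution with $\|\delta-\mathbf 1\|_\infty\le0.28/0.72<1$. ∎

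### A.6 Proof of Theorem 7

It suffices to show that, with probability $1-O(e^{-L})$, the condition $\max_lP_{ll}\le1/10$ holds at the start of every step. Indeed, $\Sigma$ then annihilates the evaluations of $V$. The truncated polynomial of Lemma 9, with $\mu=(1-\varepsilon)m$, has real and imaginary parts in $V$. Lemma 9, (3) and $\Sigma\preceq2I$ then give (4) for $r=n$, and Lemma 10 finishes the proof.

At the first step all rows are zero, so $P_{ll}=1/n$. Every other step starts at some time $t\in(0,1]$ of some phase $p$. Fix such a time. Let $x_l$ consist of blocks $0,\dots,p$ of $w_l$, with block $p$ divided by $\sqrt t$. Each $x_l$ is standard Gaussian.

Restrict $V$ to these coordinates. It is invariant under the rescaling. Its index set is downward closed, so the corresponding Hermite polynomials $h_\kappa$ form an orthonormal basis. With $\|v\|$ the Gaussian $L^2$ norm,
$$P_{ll}=\sup_{v\in V,\ \|v\|=1}\frac{v(x_l)^2}{\sum_{l'}v(x_{l'})^2},\tag{7}$$
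where $0/0$ is read as zero.

**The numerator.** Let $\Omega$ be the convex set on which $|x_{[q]}|^2\le C(L+2^q)$ for all $q\le p$. Choose $C$ so that its complement has Gaussian measure at most $e^{-3L}$. With probability at least $1-ne^{-3L}$, all $x_l$ lie in $\Omega$.

Put $\vartheta=(\ln m)^{-2}$, and $\tau_j=\vartheta2^{-(1+\varepsilon)q}$ for $j\in B_q$. Every index $\kappa$ of $V$ satisfies
$$\tau^{-\kappa}\le\vartheta^{-T}n^{1-\varepsilon^2}=n^{1-\varepsilon^2+o(1)}.$$
On $\Omega$, Mehler's formula gives
$$\sum_\kappa\tau^\kappa h_\kappa(x)^2\le\exp\sum_j\tau_j(1+x_j^2)\le e^{C\vartheta L}=n^{o(1)}.$$
Also $\sum_\kappa\tau^\kappa=\prod_j(1-\tau_j)^{-1}\le C$. Consequently,
$$\dim V\le n^{1-\varepsilon^2+o(1)},\qquad v(x)^2\le n^{1-\varepsilon^2+o(1)}\|v\|^2\quad(v\in V,\ x\in\Omega).\tag{8}$$

**The denominator.** Fix $v\in V$ with $\|v\|=1$. Its partial derivatives lie in $V$, and $\sum_j\|\partial_jv\|^2\le T$. So (8) gives $|\nabla v|\le\sqrt n$ on $\Omega$.

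Let $\Pi$ be the nearest-point projection onto $\Omega$, and define $\psi(x)=\min(v(\Pi x)^2,1)$. This function is $2\sqrt n$-Lipschitz. By (F3) and the Paley–Zygmund inequality,
$$\mathbb E\psi(x_l)\ge\tfrac9{64}9^{-T}-e^{-3L}\ge9^{-T}/8 .$$

Consider the martingale of conditional expectations of $\sum_l\psi(x_l)$. Rescale time in the last phase so that it too runs over $[0,1]$. Each summand is a Gaussian smoothing of $\psi$, evaluated at the current row. At time $t'$ of a phase, its gradient in the moving block has norm at most $\min(2\sqrt n,(1-t')^{-1/2})$. The second bound uses only $0\le\psi\le1$.

Rule II always gives $\Sigma\preceq2I$, whichever case applies. Hence the total quadratic variation is at most
$$2nm\int_0^1\min\big(4n,(1-t')^{-1}\big)\,dt'\le Cnm^2.$$
By (F1), $\sum_l\psi(x_l)\ge n9^{-T}/16$ except with probability $\exp(-n^{1-o(1)})$.

By (F2) and (8), an $n^{-2}$-net of the unit sphere of $V$ has at most $\exp(n^{1-\varepsilon^2+o(1)})$ points. The last bound therefore holds on the whole net, except with probability $\exp(-n^{1-o(1)})$.

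When all $x_l\in\Omega$, we have $v(x_l)^2\ge\psi(x_l)$. By (8), replacing $v$ by its nearest net point changes $(v(x_l))_l$ by at most $1/n$ in Euclidean norm. Thus every denominator in (7) is at least $n^{1-o(1)}$.

Combining the two estimates gives $P_{ll}\le n^{-\varepsilon^2+o(1)}\le1/10$. A union bound over the $mM$ steps leaves failure probability $O(e^{-L})$. ∎

## References

- R. Alweiss, Y. P. Liu, M. Sawhney. Discrepancy minimization via a self-balancing walk. STOC, 2021.
- H. Avron, V. Sindhwani, J. Yang, M. W. Mahoney. Quasi-Monte Carlo feature maps for shift-invariant kernels. JMLR, 2016. arXiv:1412.8293.
- N. Bansal. Constructive algorithms for discrepancy minimization. FOCS, 2010.
- N. Bansal, H. Jiang. Quasi-Monte Carlo beyond Hardy–Krause. SODA, 2025.
- A. Belhadji, Q. J. Zhu, Y. Marzouk. On the design of scalable, high-precision spherical-radial Fourier features. arXiv:2408.13231, 2024.
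- S. Chewi, P. Gerber, P. Rigollet, P. Turner. Gaussian discrepancy: a probabilistic relaxation of vector balancing. Discrete Appl. Math., 2022.
- T. Dao, C. De Sa, C. Ré. Gaussian quadrature for kernel features. NeurIPS, 2017.
- J. Dick, F. Y. Kuo, Q. T. Le Gia, D. Nuyens, C. Schwab. Higher order QMC Petrov–Galerkin discretization for affine parametric operator equations with random field inputs. SIAM J. Numer. Anal., 2014.
- T. Dillon. Fixed-strength spherical designs. arXiv:2502.06002, 2025.
- R. Dwivedi, L. Mackey. Kernel thinning. JMLR, 2024.
- I. G. Graham, F. Y. Kuo, J. A. Nichols, R. Scheichl, C. Schwab, I. H. Sloan. Quasi-Monte Carlo finite element methods for elliptic PDEs with lognormal random coefficients. Numer. Math., 2015.
- Y. Huang, Z. Huang. Randomized quasi-Monte Carlo features for kernel approximation. arXiv:2503.06041, 2025.
- Z. Huang, J. Sun, Y. Huang. Quasi-Monte Carlo features for kernel approximation. ICML, 2024.
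- S. Janson. *Gaussian Hilbert Spaces*. Cambridge, 1997.
- S. Mendelson. Learning without concentration. J. ACM, 2015.
- A. Rahimi, B. Recht. Random features for large-scale kernel machines. NeurIPS, 2007.
- I. Reid, S. Markou, K. Choromanski, R. E. Turner, A. Weller. Variance-reducing couplings for random features. arXiv:2405.16541, 2024.
- D. Revuz, M. Yor. *Continuous Martingales and Brownian Motion*. Springer, 1999.
- I. H. Sloan, H. Woźniakowski. When are quasi-Monte Carlo algorithms efficient for high dimensional integrals? J. Complexity, 1998.
- B. K. Sriperumbudur, Z. Szabó. Optimal rates for random Fourier features. NeurIPS, 2015.
- H. Widom. Asymptotic behavior of the eigenvalues of certain integral equations. Trans. AMS, 1963.
- F. X. Yu, A. T. Suresh, K. Choromanski, D. Holtmann-Rice, S. Kumar. Orthogonal random features. NeurIPS, 2016.
- J. Zech, C. Schwab. Convergence rates of high dimensional Smolyak quadrature. ESAIM: M2AN, 2020.
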